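# Parametric instability of uniformly heated granular fluids under bang-bang driving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal protocols for uniformly heated granular gases are computed on the premise that the gas stays homogeneous, because its steady states are stable. We ask whether this stability survives when the driving intensity varies in time between two bounds. For the inelastic hard-sphere Boltzmann equation in a periodic box, it does not. However close the bounds are, periodic switching destabilises the homogeneous state in every sufficiently large box. We obtain, to leading order in linear response, the largest growth rate of a long wave over all protocols, and show that a bang-bang protocol attains it. This gives an asymptotically sharp threshold for non-linear stability, inversely proportional to the side of the box. Near the threshold we construct standing waves with twice the period of the driving. No Sonine or hydrodynamic closure is made. The results are unconditional in three dimensions for restitution coefficients close to one. In the remaining cases they require explicit linear stability hypotheses on the steady state.

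## I. Introduction

Granular gases lose kinetic energy in every collision. Left to itself, such a gas cools and, if it is large enough, develops vortices and clusters [1]. If the particles are driven by independent white-noise forces, it reaches instead a non-equilibrium steady state (NESS). Van Noije, Ernst, Trizac and Pagonabarraga [2] found that all the hydrodynamic modes of this uniformly heated gas are damped, and that sound propagates at arbitrarily long wavelengths. For the Boltzmann equation, the NESS was constructed by Gamba, Panferov and Villani [3]. Its stability at weak inelasticity was proved by Mischler and Mouhot [4] for homogeneous perturbations, and by Tristani [5] in a fixed periodic box. All these works keep the driving constant.

More recently, the driving intensity $\chi$ has been regarded as a control function. Prados [6] studied the fastest connection between two NESSs. Ruiz-Pino and Prados [7] solved this problem in linear response, with $\chi_{\min}\le\chi(t)\le\chi_{\max}$, and showed that in the first Sonine approximation the optimal protocol is bang-bang. Ríos-Monje *et al.* [8] determined the reachable values of the kurtosis. These studies describe homogeneous states, and Ref. [8] explicitly motivates this by the stability of the NESS.

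Switching between stable systems need not be stable, however. One may therefore ask: *for which bounds is the homogeneous state stable under every admissible protocol, and which protocol is the most dangerous?* To our knowledge, this has not been considered, either for the kinetic equation or for granular hydrodynamics.

In this work we answer the question for large periodic boxes of side $\ell$. The threshold is

$$
\frac{\chi_{\max}-\chi_{\min}}{\chi_{\max}+\chi_{\min}}=\frac{3\pi^2\Gamma}{c\,\ell}+O(\ell^{-2}),
$$

where $c$ and $\Gamma$ are the speed and the damping coefficient of sound in the NESS. We assume the stability hypotheses (H1) and (H2) of Sec. II, and we prove them for weakly inelastic spheres in three dimensions.

The mechanism is classical parametric resonance, and the optimal switching rule is that of a pumped swing [9]. Parametric excitation of sound is known in other media, such as Bose–Einstein condensates [10]. Granular systems display subharmonic patterns in vibrated layers [11] and oscillations between thermal walls [12], but there the driving already breaks homogeneity. Our contribution is to find the instability under uniform heating and to derive it from the kinetic equation. The error bounds are uniform over all measurable protocols, which is what makes the threshold sharp.

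Section II introduces the model. In Sec. III we reduce the long-wave dynamics exactly to finitely many variables, and in Sec. IV we optimise their growth. Section V contains the non-linear threshold, Sec. VI the standing waves, and Sec. VII a discussion. The Appendices give the analytic estimates and verify the hypotheses.

## II. The model

We consider smooth hard spheres of unit mass in dimension $d=2,3$, with restitution coefficient $0<\alpha<1$ and unit mean density. Their distribution obeys

$$
\partial_tf+v\cdot\nabla_xf=Q(f,f)+\chi(t)\Delta f,\qquad x\in(\mathbb R/\ell\mathbb Z)^d. \tag{1}
$$

Derivatives without a subscript act on $v$, and our $\chi$ is a constant multiple of that in Ref. [7]. The symmetrised collision operator is defined by

$$
\int Q(f,g)\varphi\,dv=\frac12\iiint|(v-v_*)\cdot\hat\sigma|\,f(v)g(v_*)\,[\varphi(v')+\varphi(v_*')-\varphi(v)-\varphi(v_*)]\,d\hat\sigma\,dv\,dv_*,
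$$

where $v'-v=v_*-v_*'=-\frac{1+\alpha}2[(v-v_*)\cdot\hat\sigma]\hat\sigma$. The unit of length is such that $\int|\hat\sigma_1|\,d\hat\sigma=1$. Thus $2Q(f,g)=2Q^+(f,g)-f\nu_g-g\nu_f$, where $Q^+$ is the gain term and $\nu_f=|\cdot|*f$.

A *protocol* is a measurable function on $\mathbb R$ with $0<\chi_{\min}\le\chi(t)\le\chi_{\max}$. Put

$$
\epsilon=\frac{\chi_{\max}-\chi_{\min}}{\chi_{\max}+\chi_{\min}},\qquad \chi_0=\frac{2\chi_{\min}\chi_{\max}}{\chi_{\min}+\chi_{\max}}.
$$

We measure time by the injected energy, $ds=\chi\,dt/\chi_0$. Then

$$
\partial_sf=\chi_0\Delta f+a(s)\,[Q(f,f)-v\cdot\nabla_xf],\qquad a=\chi_0/\chi=1+\epsilon u(s), \tag{2}
$$

and protocols correspond exactly to measurable functions with $|u|\le1$.

Let $F$ be a NESS for $\chi_0$, with unit mass and zero momentum. We take it to be a positive Schwartz function [3,4], and isotropic, as it necessarily is when unique. Its temperature is $T=\int v_1^2F$. Steady states for other densities and drivings follow by scaling,

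$$
F_{\rho,\chi}(v)=\rho\,\xi^dF(\xi v),\qquad \xi=(\rho\chi_0/\chi)^{1/3}. \tag{3}
$$

We define

$$
L=\chi_0\Delta+2Q(F,\cdot),\qquad \psi=F+\tfrac13\nabla\cdot(vF),\qquad \phi=-\frac{\nabla\cdot(vF)}{2T}.
$$

Differentiating Eq. (3) in $\rho$ and in $\chi$, and using Galilean invariance, gives

$$
L\psi=0,\qquad L\phi=-\frac{3\chi_0}{2T}\Delta F,\qquad L\nabla F=0. \tag{4}
$$

Moreover, $\int v_1^2\phi=1$ and $\int v_1^2\psi=T/3\equiv c^2$.

Let $X_q$ be the space with norm $\|h\|_q=\int|h|\langle v\rangle^qdv$, where $\langle v\rangle=(1+|v|^2)^{1/2}$, and let $X_\infty=\bigcap_qX_q$. We write $\Pi h=(\int h,\int vh)$ and denote by $X_q^0$ the kernel of $\Pi$ in $X_q$. The first hypothesis is linear stability against homogeneous perturbations.

**(H1)** *If $h\in X_\infty$, $\Pi h=0$ and $Lh=zh$ with $\operatorname{Re}z\ge0$, then $h=0$.*

Under (H1), $L$ is invertible on $X_q^0$ for $q\ge4$ (Appendix A). We may then define the shear viscosity, the mean relaxation time of the temperature and the sound damping coefficient:

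$$
\eta=\int v_1v_2\,L^{-1}(v_1\partial_2F),\qquad \tau=-\int v_1^2\,L^{-1}\phi,\qquad \Gamma=\frac{d-1}d\,\eta+\frac{d+3}{3d}\,T\tau. \tag{5}
$$

The second hypothesis is linear stability against inhomogeneous perturbations, still at constant driving.

**(H2)** *For every $\mathbf k\ne0$, the operator $L-i\mathbf k\cdot v$ has no eigenfunction in $X_\infty$ whose eigenvalue has non-negative real part. In addition, $\eta>0$ and $\Gamma>0$.*

Equation (1) is invariant under a rescaling of velocity, time and driving at fixed $x$. Hence these hypotheses and the length $\Gamma/c$ do not depend on $\chi_0$. Appendix C proves the following.

**Proposition.** *For $d=3$ there is $\alpha_*<1$ such that (H1) and (H2) hold for all $\alpha\in(\alpha_*,1)$.*

## III. Slow modes in linear response

In this section we assume (H1) and take $\epsilon$ small. All constants and error terms are uniform in the protocol.

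### A. The homogeneous solution

We use two estimates. The first follows directly from the definition of $Q$, and holds separately for its gain and loss parts:

$$
\|Q(f,g)\|_q\le C\big(\|f\|_{q+1}\|g\|_q+\|f\|_q\|g\|_{q+1}\big). \tag{6}
$$

The second is proved in Appendix A. For $q\ge4$ there is $\lambda>0$ such that

$$
\sup_{s\ge0}e^{\lambda s}\|e^{sL}h\|_q+\int_0^\infty e^{\lambda s}\|e^{sL}h\|_{q+1}\,ds\le C\|h\|_q,\qquad h\in X_q^0. \tag{7}
$$

Put $[r]_q=\sup_s\int_s^{s+1}\|r\|_q$, and let $Z_q$ be the space with norm $\sup_s\|h\|_q+[h]_{q+1}$. If $\Pi r=0$, the unique bounded solution of $\dot h=Lh+r$ in $X_q^0$ is

$$
\mathcal Gr(s)=\int_{-\infty}^se^{(s-s')L}r(s')\,ds',\qquad \|\mathcal Gr\|_{Z_q}\le C[r]_q.
$$

The bound follows from Eq. (7). Also, Eq. (6) gives $[Q(f,g)]_q\le C\|f\|_{Z_q}\|g\|_{Z_q}$.

A bounded homogeneous solution $g$ of Eq. (2), with unit mass and zero momentum, satisfies

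$$
g-F=\mathcal G\big[\epsilon u\,Q(g,g)+Q(g-F,g-F)\big].
$$

The right-hand side is a contraction on a small ball of $Z_6$, and likewise of $Z_4$. Its fixed point is what we call *the homogeneous solution*. Uniqueness also holds on any half-line $(-\infty,s_0]$. Consequently $g$ is isotropic, and it is periodic if $u$ is. If the driving is constant for $s<0$, as in Ref. [7], then $g$ starts from the corresponding NESS. In $Z_6$ we have

$$
G\equiv ag-F=\epsilon\big(uF+\mathcal G[u\,Q(F,F)]\big)+O(\epsilon^2). \tag{8}
$$

### B. Exact reduction

A perturbation $h(s,v)e^{i\mathbf k\cdot x}$ of $g$ obeys, to linear order,

$$
\dot h=Lh+2Q(G,h)-ia\,\mathbf k\cdot v\,h. \tag{9}
$$

We denote its propagator on $X_4$ by $\mathcal U_{\mathbf k}(s,s_0)$. By isotropy we may take $\mathbf k=ke_1$ with $k>0$. We assume that $\delta=k+\epsilon$ is small.

For $U=(\rho,j)\in\mathbb C^{1+d}$, put $EU=\rho\psi-j\cdot\nabla F$. Then $\Pi E=I$ and $LE=0$. We look for a linear map $\Psi(s)$ from $\mathbb C^{1+d}$ to $X_4$, with $\Pi\Psi=I$, such that

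$$
\Psi=E+\mathcal G\big[2Q(G,\Psi)-iak\,(v_1\Psi-\Psi\,\Pi v_1\Psi)\big]. \tag{10}
$$

The bracket is annihilated by $\Pi$. For small $\delta$ the right-hand side is a contraction near $E$ in $Z_4$, so there is a unique such solution, and $\Psi=E+O(\delta)$. It is periodic if $u$ is.

Given any solution of Eq. (9), write $U=\Pi h$ and $w=h-\Psi U$. Substitution yields

$$
\dot U=A(s)U-iak\,\Pi v_1w,\qquad A=-iak\,\Pi v_1\Psi, \tag{11}
$$

$$
\dot w=Lw+2Q(G,w)-iak\,(v_1w-\Psi\,\Pi v_1w).
$$

The equation for $w$ is closed. It differs from $\dot w=Lw$ by an operator of norm $O(\delta)$ from $X_5^0$ to $X_4^0$. Such perturbations preserve the decay (7), by Appendix A, so

$$
\|w(s)\|_4\le Ce^{-\lambda(s-s_0)}\|w(s_0)\|_4. \tag{12}
$$

Stability is therefore decided by the ordinary differential equation $\dot U=AU$.

### C. Expansion of the reduced equations

One iteration of Eq. (10) gives, with an error $O(\delta^2|U|)$,

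$$
\Psi U=EU+2\mathcal GQ(G,EU)+ikL^{-1}\big[\rho\,(v_1\psi+c^2\partial_1F)-(j_1\psi+v_1\,j\cdot\nabla F)\big]. \tag{13}
$$

Here $U$ is a fixed vector, and $\mathcal G$ acts on the time dependence of $G$. We need the stress $\int v_1v_i\Psi U$, to which only terms even in $v$ contribute.

In the second term of Eq. (13), the even part is $2\rho\,\mathcal GQ(G,\psi)$, which is isotropic. By Eqs. (7) and (8), its stress is $\delta_{1i}\,\rho\,[\epsilon R*u+O(\epsilon^2)]$, where the kernel $R$ is supported in $s\ge0$ and decays exponentially.

The integral of $R$ is fixed by scaling. For $u\equiv1$ and $k=0$, uniqueness gives $g=F_{1,\chi_0/a}$ and $\Psi(1,0)=\partial_\rho F_{\rho,\chi_0/a}|_{\rho=1}$. The stress of the latter is $c^2a^{-2/3}$, so $\int R=-\frac23c^2$. It follows that

$$
R*u=c^2\big(-\tfrac23u+\dot b\big),\qquad b(s)=-\frac1{c^2}\int_0^\infty u(s-s')\int_{s'}^\infty R(s'')\,ds''\,ds'. \tag{14}
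$$

Both $b$ and $\dot b$ are bounded, however rapidly $u$ switches.

For the third term of Eq. (13), we use

$$
\psi+v_1\partial_1F=\Big(v_1\partial_1F-\frac1d\,v\cdot\nabla F\Big)-2T\Big(\frac13+\frac1d\Big)\phi.
$$

By isotropy and Eq. (5), the stress of this term is $-2ik\Gamma j_1$ for $i=1$ and $-ik\eta j_i$ for $i\ge2$.

Reflection symmetry decouples the transverse momenta exactly, and they obey

$$
\frac{dj_i}{ds}=\big[-\eta k^2+O(k\delta^2)\big]j_i,\qquad i\ge2. \tag{15}
$$

For the longitudinal variables, put $\omega=ck$ and

$$
y_1=c\rho,\qquad y_2=-ij_1+\epsilon\omega\,b\,y_1.
$$

The last term removes $\dot b$ from the equations, which become

$$
\dot y=\left[\begin{pmatrix}0&a\omega\\-a\omega+\frac23\epsilon\omega u&-2\Gamma k^2\end{pmatrix}+O(k\delta^2)\right]y. \tag{16}
$$

The matrix is real, error included, because Eq. (9) is invariant under $h(v)\mapsto\overline{h(-v)}$.

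## IV. The most destabilising protocol

We first bound the growth for an arbitrary protocol. Writing a real solution of Eq. (16) as $y=|y|(\sin\theta,\cos\theta)$, we get

$$
\dot\theta=\omega\,[1+O(\delta)],\qquad \frac{d\ln|y|}{d\theta}=\frac\epsilon3\,u\sin2\theta-\frac{2\Gamma k}c\cos^2\theta+O(\delta^2).
$$

Since $u\sin2\theta\le|\sin2\theta|$, the increment of $\ln|y|$ while $\theta$ advances by $\pi$ is at most $\frac23\epsilon-\pi\Gamma k/c+O(\delta^2)$. Combining this with Eqs. (11), (12) and (15) gives

$$
\|\mathcal U_{\mathbf k}(s,s_0)\|\le Ce^{(\gamma_0+Ck\delta^2)(s-s_0)},\qquad \gamma_0=\max\Big\{\frac{2c}{3\pi}\epsilon k-\Gamma k^2,\ -\eta k^2\Big\}. \tag{17}
$$

This suggests switching every quarter of an acoustic period:

$$
u(s)=\operatorname{sgn}\sin2\omega s. \tag{18}
$$

This bang-bang protocol has period $P=\pi/\omega$, both in $s$ and in $t$, and each bang injects the same energy.

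Let $\mathsf R(\theta)=\left(\begin{smallmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{smallmatrix}\right)$, and let $\mathsf B(s)$ be the matrix in Eq. (16) minus $\omega\mathsf R'(0)$. Since $\int_0^P|\mathsf B|=O(\delta)$ and $\mathsf R(\pi)=-I$, the monodromy matrix $\mathsf M$ satisfies

$$
\begin{aligned}
-\mathsf M&=I+\int_0^P\mathsf R(-\omega s)\,\mathsf B(s)\,\mathsf R(\omega s)\,ds+O(\delta^2)\\
&=\Big(1-\frac{\pi\Gamma k}c\Big)I+\frac{2\epsilon}3\begin{pmatrix}-1&0\\0&1\end{pmatrix}+O(\delta^2).
\end{aligned} \tag{19}
$$

Here we have used that $\int_0^\pi|\sin\theta\cos\theta|\,d\theta=1$, and that $\operatorname{sgn}\sin2\theta$ is orthogonal to $\sin^2\theta$ and $\cos^2\theta$. By Gershgorin's theorem, $\mathsf M$ has eigenvalues $-\mu_\pm$ with

$$
\mu_\pm=1\pm\frac{2\epsilon}3-\frac{\pi\Gamma k}c+O(\delta^2). \tag{20}
$$

These are exact Floquet multipliers of Eq. (9), because $\Psi$ is periodic and $h=\Psi U$ is an exact solution whenever $\dot U=AU$.

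Equations (15) and (20) match the upper bound (17). Passing from $s$ to $t$ multiplies rates by $1+O(\epsilon)$, which is within the error. We have thus proved the following.

**Theorem 1.** *Assume (H1). Let $\gamma(k,\epsilon)$ be the supremum, over all protocols, of the exponential growth rate of $\|\mathcal U_{\mathbf k}\|$. For small $k+\epsilon$,*

$$
\gamma(k,\epsilon)=\max\Big\{\frac{2c}{3\pi}\epsilon k-\Gamma k^2,\ -\eta k^2\Big\}+O\big(k(k+\epsilon)^2\big).
$$

*The bang-bang protocol (18) attains this value up to the stated error.*

Pumping is linear in $k$, whereas damping is quadratic. This is why no fixed pair of distinct bounds is safe in all boxes.

## V. Stability as a function of the bounds in the driving intensity

We return to the non-linear equation. Let $\mathcal X_q$ be the space of real functions $h=\sum h_{\mathbf k}(v)e^{i\mathbf k\cdot x}$ on the box, with norm $\sum\|h_{\mathbf k}\|_q$. The smallest non-zero wave number is $k_1=2\pi/\ell$.

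We call $g$ *stable* if all sufficiently small perturbations in $\mathcal X_4$, with zero total mass and momentum, decay exponentially. For a periodic protocol, we call $g$ *unstable* if there is a non-negative, spatially inhomogeneous solution $f$ on $(-\infty,0]$ such that $f-g\to0$ in $\mathcal X_4$ as $s\to-\infty$. By periodicity, arbitrarily small physical perturbations then grow to a fixed size.

**Theorem 2.**

*(a) Assume (H1). For any $0<\chi_{\min}<\chi_{\max}$ and every sufficiently large $\ell$, some admissible periodic two-valued protocol has an unstable homogeneous solution.*

*(b) Assume (H1) and (H2). There are constants $C_0$ and $\ell_0$ such that the following holds for $\ell\ge\ell_0$, with*

$$
\epsilon_\pm(\ell)=\frac{3\pi^2\Gamma}{c\,\ell}\pm\frac{C_0}{\ell^2}.
$$

*If $\epsilon\le\epsilon_-$, the homogeneous solution is stable for every protocol. If $\epsilon\ge\epsilon_+$, it is unstable for some admissible periodic two-valued protocol.*

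In the proof we use the following facts from Appendix A. Over a fixed time interval, the evolution of a small perturbation is a smooth map $\Phi(h)=\mathcal Uh+O(\|h\|^2)$ on $\mathcal X_4$. Here $\mathcal U=\bigoplus\mathcal U_{\mathbf k}$ is compact, and $\|\mathcal U_{\mathbf k}\|\to0$ as $k\to\infty$, uniformly in the protocol.

### A. Above the threshold

We are free to use any subinterval of the allowed drivings. In case (a), choose one with a small fixed $\epsilon$. In case (b), choose one with $\epsilon=\epsilon_+$, and note that $3\pi^2\Gamma/(c\ell)=3\pi\Gamma k_1/(2c)$. Apply the protocol (18) with $k=k_1$. Equation (20) gives $|\mu_+|>1$ for large $\ell$, provided in case (b) that $C_0$ is large enough.

The period map $\Phi$ then has a compact derivative with spectral radius greater than one. We apply the strong unstable manifold theorem [13]. It states that if the derivative of a smooth Banach-space map at a fixed point has spectrum outside a circle of radius greater than one, and none on it, then some non-trivial backward orbit tends exponentially to that point.

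This orbit gives a solution $f\ne g$ with $f-g\to0$ as $s\to-\infty$. Shifting time by a multiple of $P$, we may take $f-g$ as small as we wish on $(-\infty,0]$. Then $f\ge0$ by Appendix B. Its conserved quantities are those of $g$, so the uniqueness in Sec. III A shows that it is not homogeneous.

### B. Below the threshold

Let $\epsilon\le\epsilon_-$ and $k\ge k_1$, so that $\delta\le Ck$. We distinguish three ranges of $k$.

*Long waves.* By Eq. (17), for $k$ below a small fixed $k_0$ the growth rate is at most

$$
k\,\max\Big\{\frac{2c}{3\pi}\epsilon-\Gamma k+C_1k^2,\ -\eta k+C_1k^2\Big\}.
$$

Choose $k_0$ so that the second entry is negative and $\Gamma k-C_1k^2$ is increasing on $(0,k_0]$. The first entry is then largest at $k=k_1$, where it is negative if $C_0$ is large enough.

*Short waves.* There is a fixed $k_\infty$ such that $\|\mathcal U_{\mathbf k}(s+1,s)\|\le1/2$ for $k\ge k_\infty$.

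*Intermediate waves.* By (H2) and Appendix A, each $\mathbf k\ne0$ has a neighbourhood in which Eq. (9) decays exponentially, uniformly for all protocols with small enough $\epsilon$. Finitely many such neighbourhoods cover $k_0\le k\le k_\infty$. Since $\epsilon_-\to0$ as $\ell\to\infty$, this range is stable for large $\ell$.

Finally, the mode $\mathbf k=0$ decays on $X_4^0$, by Eq. (7) and the same perturbation argument. Hence, over a sufficiently long fixed interval, $\|\mathcal U\|\le1/4$ on perturbations with zero total mass and momentum. This subspace is invariant under $\Phi$, and on it $\|\Phi(h)\|\le\|h\|/2$ for small $h$. Iteration completes the proof of Theorem 2.

## VI. Standing waves

The critical multiplier crosses the unit circle at $-1$, which leads to Faraday waves.

**Theorem 3.** *Assume (H1) and (H2), fix $\ell$ sufficiently large, and use the protocol (18) with $k=k_1$. For every sufficiently small $\varsigma>0$, there are $\epsilon\in[\epsilon_-,\epsilon_+]$ and a non-negative solution of Eq. (2), defined for all times, such that*

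$$
f(s+P,x,v)=f\big(s,x+\tfrac\ell2e_1,v\big),\qquad \int vf(0,x,v)\,dv=\varsigma\sin(k_1x_1)\,e_1+O(\varsigma^2).
$$

To prove this, consider perturbations of zero total mass that depend on $x$ only through $x_1$, are even in $v_2,\dots,v_d$, and are invariant under $(x,v)\mapsto(-x,-v)$. This class is preserved by the evolution and by the shift $x_1\mapsto x_1+\ell/2$. Write the period map followed by this shift as $\mathcal T_\epsilon h+N_\epsilon(h)$, with $\mathcal T_\epsilon$ linear. We seek a non-zero fixed point.

Let $\epsilon\in[\epsilon_-,\epsilon_+]$. On the wave numbers $\pm k_1$, the slow variables of our class are exactly the real pairs $(y_1,y_2)$, and the shift acts as $-1$. Since $\epsilon\gg\delta^2$, the Gershgorin discs of the real matrix (19) are disjoint. Thus $\mu_\pm$ are real and simple, and $0<\mu_-<1$. The eigenvector for $\mu_+$ is $y=(0,1)+O(k_1)$. We normalise the corresponding eigenfunction $h_\epsilon$ of $\mathcal T_\epsilon$ so that its momentum density is $\sin(k_1x_1)e_1$.

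All the spectrum of $\mathcal T_\epsilon$ other than $\mu_+$ lies inside the unit circle. For the remainder $w$ this is Eq. (12). For the other harmonics it follows from Sec. V B, because $\epsilon_+(\ell)\le\epsilon_-(\ell/2)$ for large $\ell$.

By Appendix A, $\mathcal T_\epsilon$ is norm continuous in $\epsilon$, $N_\epsilon(h)$ is jointly continuous, and $\|DN_\epsilon(h)\|\le C\|h\|$. Let $\mathcal P_\epsilon$ be the spectral projection onto $h_\epsilon$, and put $h=\varsigma h_\epsilon+h'$ with $\mathcal P_\epsilon h'=0$. The complementary part of the fixed-point equation is

$$
h'=(I-\mathcal T_\epsilon)^{-1}(I-\mathcal P_\epsilon)N_\epsilon(\varsigma h_\epsilon+h').
$$

By contraction it has a solution $h'=O(\varsigma^2)$, continuous in $\epsilon$. The remaining scalar equation reads

$$
[\mu_+(\epsilon)-1]\,\varsigma+O(\varsigma^2)=0.
$$

Its left-hand side is continuous in $\epsilon$, and $\mu_+(\epsilon_-)<1<\mu_+(\epsilon_+)$. It therefore has a root for every small $\varsigma$. The fixed point extends to a $2P$-periodic solution, which is non-negative by Appendix B. This proves Theorem 3.

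## VII. Discussion

Stability of all the steady states does not guarantee that a uniformly heated granular gas stays homogeneous under control. Under (H1) and (H2), and for close bounds, Theorem 2 gives the missing condition: the side of the box must be smaller than about $3\pi^2\Gamma/(c\epsilon)$. Below this size, the homogeneous description is stable for every protocol. Above it, repeated switching amplifies sound. This does not contradict the single connections of Ref. [7], since the gain is only about $2\epsilon/3$ per cycle. It matters for cyclic operation.

The threshold is tied to the homogeneous response studied in Ref. [7]. In its notation and time unit, the first Sonine approximation gives $\tau\simeq2B/(\lambda_1\lambda_2)$. The same product of relaxation rates governs the short connection times found there.

For $d=3$ and $\alpha\to1$, Appendix C shows that $\Gamma\sim2c^2\tau$ and $\tau\sim c^2/\chi_0$. The energy balance gives $\chi_0\sim\frac23(1-\alpha^2)T^{3/2}/\sqrt\pi$, so

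$$
\frac{3\pi^2\Gamma}{c}\sim\frac{\sqrt6\,\pi^{5/2}}{1-\alpha^2}\,\ell_{\rm mfp}\approx\frac{43\,\ell_{\rm mfp}}{1-\alpha^2},
$$

where $\ell_{\rm mfp}=1/\sqrt2$ is the mean free path. Extrapolated to $\alpha=0.8$ and $\epsilon=0.1$, this suggests a critical length of about $10^3$ mean free paths. A one-dimensional simulation would suffice to test it.

We have not verified (H1) and (H2) for hard discs or at strong inelasticity. Nor have we determined whether the standing waves are stable, or how the instability saturates far above the threshold.

## Appendix A: Estimates for the kinetic equation

The case $\epsilon=0$ below does not involve $g$ and yields Eq. (7). The case of small $\epsilon>0$ then uses Eq. (8).

**1. Moments.** We work in weighted $L^1$ spaces, in the spirit of Refs. [4,5,14], starting from an inequality of Povzner type. For $q\ge4$ there are $\kappa,C>0$, independent of $\alpha\in[0,1]$, such that

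$$
\int|(v-v_*)\cdot\hat\sigma|\,\big[\langle v'\rangle^q+\langle v_*'\rangle^q+\langle v_*\rangle^q-\langle v\rangle^q\big]d\hat\sigma\le-2\kappa\langle v\rangle^{q+1}+C\langle v\rangle^q\langle v_*\rangle^{q+1}. \tag{A1}
$$

Indeed, replacing $v_*$ by $0$ and $\langle\cdot\rangle$ by $|\cdot|$ changes the left-hand side by at most $C\langle v_*\rangle(|v|+\langle v_*\rangle)^q$. What remains is a multiple of $|v|^{q+1}$, with a coefficient continuous in $\alpha$. The coefficient is negative because $|v'|^2+|v_*'|^2\le|v|^2$, with both terms non-zero for almost every $\hat\sigma$.

Write $L=\chi_0\Delta-\nu+K$, where $\nu=\nu_F\asymp\langle v\rangle$ and $Kh=2Q^+(F,h)-F\nu_h$. Let $K^+h=2Q^+(F,h)+F\nu_h$. Then $|Kh|\le K^+|h|$, and Eq. (A1) gives

$$
\|K^+|h|\|_q\le\|\nu h\|_q-2\kappa\|h\|_{q+1}+C\|h\|_q. \tag{A2}
$$

**2. Linear evolution.** Take $q\in\{4,5\}$ and $\epsilon$ small, or any $q\ge4$ and $\epsilon=0$. The Feynman–Kac propagator of $\chi_0\Delta-\nu-ia\mathbf k\cdot v$ satisfies

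$$
\|h(s)\|_q+\int_{s_0}^s\|\nu h\|_q\le e^{C(s-s_0)}\|h(s_0)\|_q.
$$

By Eqs. (A2), (6) and (8), the remaining operator $K+2Q(G,\cdot)$ has relative bound less than one with respect to $\nu$. Duhamel's iteration therefore converges on short intervals. It solves Eq. (9), with any additional source $r\in L^1(X_q)$, uniquely in $C(X_q)\cap L^1(X_{q+1})$. Kato's inequality gives

$$
\frac d{ds}\|h\|_q+\kappa\|h\|_{q+1}\le C\|h\|_q+\|r\|_q, \tag{A3}
$$

with constants independent of $\mathbf k$.

**3. Compactness and short waves.** Fix $s-s_0>0$ and $r=0$. Take $q=4$, or any $q\ge4$ if $\epsilon=0$. Equation (A3) bounds $\|h\|_{q+1}$ at some intermediate time and then propagates this bound, so $\|h(s)\|_{q+1}\le C\|h(s_0)\|_q$. Duhamel's formula around the heat semigroup also bounds $\nabla h(s)$ in $L^1$. Hence $\mathcal U_{\mathbf k}(s,s_0)$ is compact on $X_q$.

Over a time $s'$, the kernel of the propagator of $\chi_0\Delta-ia\mathbf k\cdot v$ is the heat kernel times $\mathbb E\exp(-i\int a\,\mathbf k\cdot W)$, where $W$ is a Brownian bridge. The bridge covariance is non-negative, so this factor has modulus at most $\exp[-\chi_0(1-\epsilon)^2k^2s'^3/12]$. The collision terms are bounded in $L^1$, and Duhamel's formula gives $\|h(s)\|_0\le Ck^{-2/3}\|h(s_0)\|_4$. Interpolating with the bound in $X_5$, we obtain $\|\mathcal U_{\mathbf k}(s,s_0)\|\to0$ as $k\to\infty$, uniformly in the protocol. In particular, $\mathcal U$ is compact on $\mathcal X_4$.

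**4. Decay and its robustness.** For $\epsilon=0$ the semigroups are compact at positive times, so their growth is determined by their eigenvalues. Their eigenfunctions belong to $X_\infty$, by the gain of moments. Thus (H1) implies exponential decay on $X_q^0$, and Eq. (A3) upgrades this to Eq. (7). Likewise, (H2) implies Eq. (7) on all of $X_q$ for $L-i\mathbf k\cdot v$, for each $\mathbf k\ne0$.

Now add to either generator a time-dependent operator of norm at most $\varepsilon'$ from $X_5$ to $X_4$ (from $X_5^0$ to $X_4^0$ in the first case). Duhamel's formula bounds $I=\int e^{\lambda s}\|h\|_5\,ds$, taken over any finite interval starting at zero, by $C\|h(0)\|_4+C\varepsilon'I$. For small $\varepsilon'$ the last term is absorbed. A second use of the formula gives $\|h(s)\|_4\le Ce^{-\lambda s}\|h(0)\|_4$.

**5. Non-linear evolution.** Summing over Fourier modes shows that Eqs. (6) and (A3) hold in $\mathcal X_q$. The perturbation $h=f-g$ obeys the linearised equation with source $aQ(h,h)$. On a fixed interval and for small data, this is solved by contraction in $C(\mathcal X_4)\cap L^1(\mathcal X_5)$. The solution map is smooth, and $\|D\Phi(h)-\mathcal U\|\le C\|h\|$.

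For fixed $u$ and $\mathbf k$, the $\epsilon$-dependent terms of Eq. (9) are continuous in $\epsilon$ as operators from $X_5$ to $X_4$. Hence each $\mathcal U_{\mathbf k}$ is norm continuous in $\epsilon$, and so is $\mathcal U$, by the short-wave bound. Dominated convergence over $\mathbf k$ shows that the contraction, evaluated at a fixed function, is continuous in $\epsilon$. Therefore $\Phi$ is jointly continuous in $(\epsilon,h)$.

## Appendix B: Positivity of the solutions

Let $f$ be a real solution of Eq. (2) on $(-\infty,s_0]$, with $\epsilon\le1/2$. Put $D_q(s)=\sup_x\|f-F\|_q$. We show that $f\ge0$ if $\sup D_4$ and $\sup\int_{s-1}^sD_5$ are below a constant independent of $\ell$. By Sec. III A and Appendix A, this covers $g$ and the solutions of Theorems 2 and 3.

Choose $\Lambda$ so large that $m=\Lambda+\langle v\rangle^4$ satisfies $\chi_0\Delta m\le\nu m/4$. Write $f=f_+-f_-$ and $\Omega=\{v:f(s,x,v)<0\}$. On $\Omega$ we have

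$$
-Q(f,f)\le2Q^+(f_+,f_-)-f_-\nu_f.
$$

Since $|f_+-F|\le|f-F|$, Kato's inequality and Eq. (6) show that $n(s)=\iint f_-m\,dv\,dx$ satisfies

$$
\dot n\le\iint f_-\big[\chi_0\Delta m+a(H-\nu m)+CD_4\langle v\rangle^5\big]+CD_5\,n,\qquad H(v)=\int_\Omega2Q^+(F,\delta_v)\,m,
$$

where $\delta_v$ is the Dirac mass at $v$. By Eq. (A1), there are $v_0,\kappa'>0$ such that $\chi_0\Delta m+a(H-\nu m)\le-\kappa'\langle v\rangle^5$ for $|v|\ge v_0$.

For $|v|\le v_0$, observe first that $Q^+(F,\delta_v)$ is an integrable function. In the rest frame of the Dirac mass, one outgoing velocity is an invertible linear function of the incoming one, and the other has a density in polar coordinates. By translation covariance and Eq. (6), these functions depend continuously on $v$, so they form a compact subset of $X_4$.

Now $F>0$ and $\int_\Omega F\le D_4$. It follows that $H\le\nu m/4$ on $|v|\le v_0$ when $D_4$ is small, and there $\chi_0\Delta m+a(H-\nu m)\le-\nu m/8$.

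Altogether, $\dot n\le(-\kappa''+CD_5)\,n$ for some $\kappa''>0$. Since $n$ is bounded and $D_5$ has a small mean, integration from $-\infty$ gives $n=0$.

## Appendix C: Verifying the hypotheses at weak inelasticity

Let $d=3$ and choose the scale $\chi_0=1-\alpha$. We use Theorems 1.1 and 1.3(i)–(ii) of Ref. [4]. For $\alpha$ close to one, the NESS is unique, positive and of Schwartz class. As $\alpha\to1$, it converges to a Maxwellian $M$ in $W^{n,1}\cap L^1(e^{a_0|v|})$, for every $n$ and some $a_0>0$. By interpolation, $F$ and its derivatives converge in every $X_q$.

We also use the classical properties of the elastic operator $L_1$ linearised about $M$ [15]. It is self-adjoint and non-positive in $\mathcal H=L^2(M^{-1})$, with kernel $M\operatorname{span}\{1,v,|v|^2\}$ and a spectral gap. The corresponding $K^+$ is bounded in $\mathcal H$. By Grad's kernel estimate, it maps compactly supported integrable functions into $\mathcal H$.

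Below we consider sequences with $\alpha\to1$, omit their index, and pass freely to subsequences. Weak convergence is tested against continuous functions of polynomial growth.

**1. Compactness.** Suppose that $h\in X_\infty$ is bounded in $X_4$ and

$$
(L-ikv_1-z)h=r,\qquad k\in\mathbb R,\quad\operatorname{Re}z\ge0, \tag{C1}
$$

with $r\to r_\infty$ in every $X_q$. We claim that $h$ converges weakly to some $h_\infty\in X_\infty$, and that $\|h\|_4\to0$ if $h_\infty=r_\infty=0$.

Kato's inequality gives

$$
\nu|h|\le\chi_0\Delta|h|+|Kh|+|r|. \tag{C2}
$$

Together with Eq. (A2), this bounds $h$ in every $X_q$. So $h$ and $|h|$ have weak limits $h_\infty$ and $\mu$, which are a priori measures.

Next, $K\delta_v$ converges in $L^1$ to its elastic value $K_1\delta_v$, locally uniformly in $v$. By Eq. (6) and translation covariance, it suffices to check this for $2Q^+(M',\delta_0)$, with $M'$ a shifted Maxwellian. Put $\beta=(1+\alpha)/2$. The density of the struck particle is the elastic one dilated by $\beta$. The density of the other particle is

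$$
\frac1{2\pi|v|}\int_{|y|\le|v|/(1-\beta)}\int_0^{2\pi}|y|\,M'(v+\beta y\hat\sigma)\,d\varphi\,dy,
$$

where $\hat\sigma$ has azimuth $\varphi$ about $v$ and $v\cdot\hat\sigma=(1-\beta)y$. This converges pointwise to Carleman's elastic expression. The total mass is the same for all $\beta\le1$, so Scheffé's lemma gives convergence in $L^1$.

Consequently, $Kh=\int K\delta_v\,h(v)\,dv$ converges to $K_1h_\infty$ in $L^1$. The limit of Eq. (C2) is $\nu_M\,\mu\le|K_1h_\infty|+|r_\infty|$, which proves both claims.

**2. The elastic limit.** Suppose that $0\ne h\in X_\infty$ solves $(L_1-ikv_1-z)h=0$ with $\operatorname{Re}z\ge0$. Then $\nu|h|\le K^+|h|$. Let $S=\mathbf 1_{|v|>v_0}\nu^{-1}K^+$ with $v_0$ large. On functions supported in $|v|>v_0$, it is a strict contraction both in $\mathcal H$ and, by Eq. (A2), in the norm $\|\nu\,\cdot\|_4$. Hence

$$
\mathbf 1_{|v|>v_0}|h|\le\sum_{n\ge1}S^n\big(\mathbf 1_{|v|\le v_0}|h|\big)\in\mathcal H,
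$$

and then $\nu h\in\mathcal H$. Taking the scalar product of the equation with $h$ gives $h\in\ker L_1$, and therefore $k=z=0$.

This has a useful consequence. Let $w\in X_\infty$ solve Eq. (C1) with $k,z\to0$, and have zero mass, momentum and energy. Then *$w$ is bounded in $X_4$ and converges weakly to $L_1^{-1}r_\infty$*. If it were unbounded, $w/\|w\|_4$ would converge weakly to an element of $\ker L_1$ with vanishing moments, that is, to zero. This contradicts step 1.

**3. Absence of unstable eigenvalues.** Suppose that the spectral condition in (H1) or (H2) fails along a sequence $\alpha\to1$. We then have solutions of Eq. (C1) with $r=0$ and $\|h\|_4=1$, where either $k\ne0$, or $k=0$ and $\Pi h=0$. By step 1, $h_\infty\ne0$.

If $|k|+|z|\to\infty$, dividing the equation by this quantity shows that the function $h_\infty$ vanishes outside a hyperplane, which is impossible. Step 2 therefore gives $k,z\to0$ and $h_\infty\in\ker L_1$.

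Decompose

$$
h=\rho\psi-j\cdot\nabla F+p\,\phi+w,
$$

where $w$ has zero mass, momentum and energy. The vector $V=(\rho,j,p)$ has a non-zero limit. By Eq. (4), the balance equations are

$$
\begin{aligned}
z\rho&=-ikj_1,\\
zj&=-ik\,[(c^2\rho+p)e_1+\Sigma],\\
zp&=-ik\,[4c^2j_1+J]-\chi_0p/c^2+O(\chi_0\|w\|_4),
\end{aligned} \tag{C3}
$$

where $\Sigma=\int v_1v\,w$ and $J=\frac13\int v_1|v|^2w$. The error term is the collisional energy loss, which carries a factor $1-\alpha^2$. The remainder satisfies

$$
(L-ikv_1-z)w=(z+ikv_1)(h-w)+\frac{3\chi_0p}{2T}\Delta F. \tag{C4}
$$

The right-hand side is a combination of finitely many convergent functions. By Eq. (C3), the coefficients are $O(|k|+\chi_0|p|+\chi_0\|w\|_4)$. Dividing by this quantity and applying step 2 gives

$$
\|w\|_4\le C(|k|+\chi_0|p|).
$$

Multiply the three equations (C3) by $c^2\bar\rho$, $\bar j$ and $\bar p/(4c^2)$, add them, and take the real part. Since $\operatorname{Re}z\ge0$,

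$$
\frac{\chi_0|p|^2}{4c^4}\le\operatorname{Re}\Big[-ik\Big(\Sigma\cdot\bar j+\frac{J\bar p}{4c^2}\Big)\Big]+C\chi_0|p|\,\|w\|_4. \tag{C5}
$$

The right-hand side is at most $C(|k|+\chi_0|p|)^2$, so $\chi_0|p|^2\le Ck^2$. If $k=0$ and $\Pi h=0$, this forces $V=0$, a contradiction. Hence (H1) holds.

If $k\ne0$, we obtain $\chi_0p=o(k)$ and $w=O(k)$. Then Eq. (C3) gives $z=O(k)$. Let $\zeta=\lim z/(ik)$, and from now on let $\rho,j,p$ denote the limiting values. They satisfy

$$
-\zeta\,(\rho,j,p)=\big(j_1,\ (c^2\rho+p)e_1,\ 4c^2j_1\big).
$$

Thus $p=4c^2\rho$ if $\zeta\ne0$, and $p=-c^2\rho$ if $\zeta=0$. The temperature perturbation $\Theta=p-2c^2\rho$ equals $p/2$ in the first case and $3p$ in the second.

By Eq. (C4) and step 2, $w/(ik)$ converges weakly to the Chapman–Enskog correction

$$
L_1^{-1}\Big\{M\Big[\frac{v_1\,v\cdot j-|v|^2j_1/3}{T}+\Theta\,\frac{v_1(|v|^2-5T)}{2T^2}\Big]\Big\}.
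$$

Therefore $\Sigma/(ik)\to-\eta_0(\frac43j_1,j_2,j_3)$ and $J/(ik)\to-\kappa_0\Theta$. The constants $\eta_0,\kappa_0$ are positive because $L_1$ is negative definite on the orthogonal complement of its kernel. Dividing Eq. (C5) by $k^2$ and passing to the limit yields

$$
\eta_0\Big(\frac43|j_1|^2+|j_2|^2+|j_3|^2\Big)+\frac{\kappa_0}{4c^2}\operatorname{Re}(\Theta\bar p)\le0.
$$

Hence $j=0$ and $p=0$, and then $\rho=0$. This contradiction proves the spectral part of (H2).

**4. Transport coefficients.** The function $L^{-1}(v_1\partial_2F)$ is odd in both $v_1$ and $v_2$, so its mass, momentum and energy vanish. Step 2 gives $\eta\to\eta_0>0$.

Finally, write $-L^{-1}\phi=\tau\phi+w$, where $w$ again has zero mass, momentum and energy. By Eq. (4),

$$
Lw=-\phi+\frac{3\chi_0\tau}{2T}\Delta F.
$$

Step 2 gives $\|w\|_4\le C(1+\chi_0|\tau|)$. The energy moment of the same equation is $-1+\chi_0\tau/c^2=O(\chi_0\|w\|_4)$. Thus $\chi_0\tau/c^2\to1$, and $\Gamma>0$ for $\alpha$ close to one. This completes the proof of the Proposition.
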